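\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}

\title{An approximation scheme for weighted restricted 2-matchings in general graphs, with weights vertex-induced on squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum weight $2$-matchings that contain no square, or neither a square nor a triangle, when the weights are nonnegative and vertex-induced on every square. Paluch and Wasylkiewicz solved both problems exactly in subcubic graphs. We remove the bound on the degrees at the price of an arbitrarily small loss of weight. For both problems we give a deterministic $(1-\eps)$-approximation algorithm for arbitrary simple graphs, however their short cycles overlap. It runs in time $n^{O(1/\eps)}$, and in linear time when $\eps$ and the maximum degree are fixed. The analysis rests on a decomposition of two feasible solutions into trails that can be switched independently. This decomposition also shows that, under the same assumption on the weights, the optimum is an $M$-concave function of the degree sequence in every graph. We do not obtain an exact polynomial time algorithm for general graphs.
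\end{abstract}

\section{Introduction}

A \emph{$2$-matching} of a simple undirected graph is a set of edges forming vertex-disjoint paths and cycles. Cycles with three and four edges are \emph{triangles} and \emph{squares}. A $2$-matching is \emph{square-free} if it has no square, and \emph{$C_k$-free} if all its cycles have more than $k$ edges. A largest $C_3$-free $2$-matching can be found in polynomial time \cite{Har}, whereas for $k\geq5$ the problem is NP-hard by a result of Papadimitriou (see \cite{CP}).

With weights, excluding squares is already NP-hard in cubic bipartite planar graphs \cite{BK}. The usual assumption is therefore that the weights are \emph{vertex-induced on every square}: the vertices of each square can be given numbers such that each of its four edges weighs the sum of the numbers at its ends. Different squares may use different numbers.

Paluch and Wasylkiewicz \cite{PW} gave exact $O(n^2\log n)$ time algorithms for three weighted problems in subcubic graphs with $n$ vertices. These are the triangle-free problem and, under the above assumption, the square-free and $C_4$-free problems. We ask what can be done without a bound on the degrees.

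\emph{Triangle-free $2$-matchings.} For general graphs, Bosch-Calvo, Grandoni, Kobayashi and Noguchi \cite{BGKN} gave a polynomial time approximation scheme (PTAS) for the weighted problem. M\"omke \cite{Mom} recently gave an exact polynomial time algorithm. We therefore consider only the other two problems.

\emph{Square-free and $C_4$-free $2$-matchings.} With weights vertex-induced on squares, these problems are solved exactly in bipartite graphs \cite{Mak,Tak} and in subcubic graphs \cite{BK,PW}. In general graphs one obtains the ratio $3/4$ by deleting a lightest edge from every square of a maximum weight $2$-matching, or of a maximum weight triangle-free $2$-matching. For the unweighted problems, Noguchi and Terao \cite{NT} recently gave a PTAS with running time $n^{2^{O(1/\eps)}}$. Our main result covers the weighted problems and has an exponent linear in $1/\eps$.

\begin{theorem}\label{thm:main}
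Let $G$ be a simple graph on $n$ vertices with nonnegative weights that are vertex-induced on every square, and let $0<\eps<1$. A square-free $2$-matching of at least $1-\eps$ times the maximum weight can be computed deterministically in time $n^{O(1/\eps)}$. If all degrees are at most $\Delta$, where $\Delta\geq2$, one can be computed in time $\Delta^{O(1/\eps)}n$. Both statements also hold for $C_4$-free $2$-matchings.
\end{theorem}

Running times count additions, subtractions and comparisons of weights as single steps.

\emph{Discrete concavity.} Kobayashi, Szab\'o and Takazawa \cite{KST} proved that the degree sequences of $C_4$-free $2$-matchings form a jump system in every graph. For bipartite graphs they also proved the weighted counterpart, $M$-concavity, when the weights are vertex-induced on squares. We extend it to all graphs. The definition is recalled in Section~\ref{sec:prelim}.

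\begin{theorem}\label{thm:concave}
Let $G$ be a simple graph with weights that are vertex-induced on every square. The maximum weight of a square-free $2$-matching with degree sequence $x$ is an $M$-concave function of $x$. The same holds for $C_4$-free $2$-matchings.
\end{theorem}

To prove both theorems we take two feasible solutions and pair their edges at every vertex. This splits their difference into alternating trails. Switching some trails may create short cycles, and we do not try to prevent all of them. We select edge-disjoint gadgets so that any short cycle that does appear can be merged with another component inside a gadget, at no cost. The short cycles that avoid all gadgets overlap so little that a suitable pairing excludes them.

Our results have two limitations. Theorem~\ref{thm:main} is an approximation result: it does not settle the exact complexity in general graphs, and it does not replace the exact algorithms of \cite{PW} in subcubic graphs. Also, our proofs use that all squares are forbidden, whereas the unweighted result of \cite{NT} allows a prescribed family of short cycles.

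{\bf Related work and sources of the method.} Decompositions into switchable trails were obtained for triangles by Kobayashi and Noguchi \cite{KN} and, with simultaneous switching, by M\"omke \cite{Mom}. Local search along short trails was used for triangles in \cite{BGJ,BGKN}, and we follow that plan. Merging a short cycle with another component across a vertex-induced square is the way unproblematic cycles are removed in \cite{PW}. The shrinking of squares is familiar from the bipartite case \cite{Pap}. The new part of this paper is the construction of the pairing in Sections~\ref{sec:gadgets} and~\ref{sec:lopsided}. The analogue of Theorem~\ref{thm:concave} for triangles is due to Kobayashi \cite{Kob}. Iwamasa, Kobayashi and Takazawa \cite{IKT} solved the unweighted problem exactly for edge-disjoint forbidden triangles and squares.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a simple graph with weights $w$. We fix one of the two problems. The {\bf\em forbidden} cycles are all squares in the first problem, and all squares and all triangles in the second. A $2$-matching with no forbidden cycle is {\bf\em restricted}. We write $\opt$ for the maximum weight of a restricted $2$-matching. We often use that a cycle contained in a $2$-matching is a whole component of it.

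We assume that each square $abcd$ has {\bf\em potentials} $r_a,r_b,r_c,r_d$ such that $w(uv)=r_u+r_v$ for each of its four edges $uv$. Nothing is required of the diagonals. Equivalently,
\[
w(ab)+w(cd)=w(bc)+w(da).
\]

\begin{definition}
Let $abcd$ be a square, and let $Z$ be a $2$-matching in which $ab$ lies on a cycle and $cd$ lies in a different component. A {\bf\em flip} on this square replaces $ab,cd$ in $Z$ by $bc,da$.
\end{definition}

A flip preserves the weight and all degrees. It merges two components into one with at least five vertices, so it creates no forbidden cycle.

For $x,y\in\mathbb Z^V$, a {\bf\em step from $x$ towards $y$} is a signed unit vector $s$ with $\|x+s-y\|_1=\|x-y\|_1-1$. Following Murota \cite{Mur}, a real function $f$ on $J\subseteq\mathbb Z^V$ is {\bf\em $M$-concave} if the following holds. For all $x,y\in J$ and every step $s$ from $x$ towards $y$, there is a step $t$ from $x+s$ towards $y$ such that $x+s+t$ and $y-s-t$ belong to $J$ and
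\[
f(x+s+t)+f(y-s-t)\geq f(x)+f(y).
\]

\section{Outline of the Algorithm}

Let $k$ be a positive integer and $X$ a restricted $2$-matching. A {\bf\em local move} for $X$ is a pair $(U,X')$ with the following properties. The set $U\subseteq V$ is nonempty, has at most $272k$ vertices and induces a connected subgraph. The set $X'$ is a restricted $2$-matching that differs from $X$ only on edges with both ends in $U$. The {\bf\em gain} of the move is $w(X')-w(X)$.

\begin{algorithm}[H]
\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=4em]
\item Set $k=\lceil106/\eps\rceil$ and $X=\emptyset$.
\item Repeat $\lceil2n\ln(2/\eps)\rceil$ times: find a local move $(U,X')$ of maximum gain and, if the gain is positive, replace $X$ by $X'$.
\item Return $X$.
\end{enumerate}
\caption{Approximating a maximum weight restricted $2$-matching.}
\label{alg:main}
\end{algorithm}

The analysis uses the following theorem, which is proved in Section~\ref{sec:moves}.

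\begin{theorem}\label{thm:moves}
Let $w$ be nonnegative and vertex-induced on every square. For every restricted $2$-matching $X$ there is a list of at most $2n$ local moves whose gains sum to at least
\[
(1-53/k)\,\opt-w(X),
\]
such that each vertex belongs to the set $U$ of at most $34$ moves on the list.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\gamma=(1-\eps/2)\opt-w(X)$. While $\gamma>0$, Theorem~\ref{thm:moves} shows that a round of Step~2 gains at least $\gamma/(2n)$. At the end, therefore, $\gamma\leq(\eps/2)\opt$ and $w(X)\geq(1-\eps)\opt$. A move is described by $O(k)$ vertices and edges, so the running time is $n^{O(k)}$.

If all degrees are at most $\Delta$, we perform many moves in each round. A vertex lies in $\Delta^{O(k)}$ connected sets of size at most $272k$. Each such set carries $\Delta^{O(k)}$ candidate moves, since each of its vertices chooses at most two edges. Each candidate can be tested locally. We can thus list all moves of positive gain in time $\Delta^{O(k)}n$. Their gains sum to at least $\gamma/34$, because no move occurs more than $34$ times on the list of Theorem~\ref{thm:moves}.

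Say that two moves conflict if their vertex sets are at distance at most two in $G$. Each move conflicts with fewer than $D$ others, where $D=\Delta^{O(k)}$. We greedily partition the moves into $D$ conflict-free classes and apply all moves of the class with the largest total gain. A forbidden cycle meets at most one of their vertex sets, so the result is a restricted $2$-matching. The round gains at least $\gamma/(34D)$ and takes time $\Delta^{O(k)}n$. Hence $\lceil34D\ln(2/\eps)\rceil$ rounds suffice.
\end{proof}

\section{Pairings of two restricted $2$-matchings}\label{sec:pairings}

Let $X$ and $Y$ be restricted $2$-matchings. Edges of $X\setminus Y$ are {\bf\em red}, edges of $Y\setminus X$ are {\bf\em blue}, and edges of $X\cap Y$ are {\bf\em common}. Red and blue edges are {\bf\em colored}. Every forbidden cycle in $X\cup Y$ has a red edge and a blue edge.

Only the weight and the degree sequence of $Y$ will matter. Among the restricted $2$-matchings with this weight and degree sequence, we choose $Y$ to maximize $|X\cap Y|$.

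\begin{claim}\label{cl:k4}
There is no $K_4$ all of whose edges are colored.
\end{claim}
\begin{proof}
In such a $K_4$, each color has degree one or two at every vertex, and neither color forms a square. So the red edges form a path $abcd$ and the blue edges form the path $cadb$. Replace $ac,bd$ in $Y$ by $ab,cd$. The weight is unchanged, because $abdc$ is a square. The path $cadb$ becomes $cdab$, so the degrees and the vertex sets of the components are unchanged too. Thus $Y$ remains restricted while $|X\cap Y|$ grows, a contradiction.
\end{proof}

At every $v\in V$ we add $2-\deg_X(v)$ red and $2-\deg_Y(v)$ blue {\bf\em dummy} edges. Each has weight zero and leads to its own new leaf. We include them in $X$ and $Y$, respectively, and write $H=X\cup Y$. Each vertex of $V$ now has either two common edges, or one edge of each of the three kinds, or two red and two blue edges. From now on, distances are measured in $H$.

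A {\bf\em core} is a square $abcd$ in which $ab,cd$ are common, $bc$ is red and $da$ is blue. Each vertex of a core has exactly one further edge, its {\bf\em outer} edge. The outer edges are red at $a,d$ and blue at $b,c$, so none of them is a diagonal. Fix a maximal family of vertex-disjoint cores and call them {\bf\em shrunk}. A {\bf\em site} is a shrunk core or a vertex of $V$ lying on no shrunk core.

\begin{definition}
A {\bf\em pairing} consists of the following red--blue pairs of edges. At each shrunk core, the outer edges at opposite vertices are paired. At each other site, the incident colored edges are partitioned into red--blue pairs.
\end{definition}

A dummy edge lies in one pair. Every other colored edge lies in two pairs, unless it is an edge of a shrunk core. If we link pairs through the edges they share, the pairs form paths and cycles, which we call {\bf\em trails}. Each end of a path is a dummy edge.

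Let $S$ be a set of pairs. Each pair in $S$ {\bf\em picks} its blue edge, and each other pair picks its red edge. One may think of a pair as picking a half-edge. An edge that is picked by exactly one of two pairs containing it is {\bf\em broken}. Let $Z(S)$ consist of:
\begin{itemize}
\item the common edges outside the shrunk cores;
\item the colored edges outside the shrunk cores that are picked by all pairs containing them;
\item for each shrunk core, its three edges other than the one joining the two vertices whose outer edges are picked at this core.
\end{itemize}
The two vertices in the last item are adjacent, since one of them is $a$ or $c$ and the other is $b$ or $d$. The set $Z(S)$ is a $2$-matching. It equals $X$ if $S$ is empty, and $Y$ if $S$ contains all pairs. No forbidden cycle of $Z(S)$ meets a shrunk core, because $Z(S)$ contains exactly three edges of that core.

For a vertex $v$ of a shrunk core, let $r_v$ be its potential in that core. For other vertices, let $r_v=0$. Give the half of an edge $e$ at its end $v$ the weight $w(e)/2-r_v$. For a pair $p$, let $g(p)$ be the weight of its blue half-edge minus the weight of its red half-edge. A shrunk core $Q$ whose outer edges are picked at $u$ and $v$ contributes $w(Q)-r_u-r_v$ to $w(Z(S))$. Therefore
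\begin{equation}\label{eq:weight}
w(Z(S))=w(X)+\sum_{p\in S}g(p)-\frac12\sum_{e\text{ broken}}w(e).
\end{equation}
In particular, the sum of $g$ over all pairs is $w(Y)-w(X)$.

A cycle of $Z(S)$ is {\bf\em damaged} if it is at distance at most one from an end of a broken edge. The set $Z(S)$ contains at most one edge of every pair. At a site that is a single vertex within distance one of an undamaged cycle, it contains exactly one edge of every pair.

\begin{theorem}\label{thm:switch}
There is a pairing with the following property. For every set $S$ of pairs, some sequence of flips turns $Z(S)$ into a $2$-matching whose only forbidden cycles are damaged cycles of $Z(S)$. Each flip is made on a square of $H$ that shares an edge with a forbidden cycle of $Z(S)$.
\end{theorem}

The next two sections construct this pairing.

\section{Gadgets for overlapping short cycles}\label{sec:gadgets}

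Let $H_0$ be obtained from $H$ by deleting the vertices of the shrunk cores and the new leaves. By maximality, $H_0$ contains no core. A {\bf\em frame} is a subgraph of $H_0$ of one of the types in Table~\ref{tab:frames}, possibly with the two colors interchanged. Type~4 is a square with a diagonal, type~6 is a triangle, and the others are squares.

The {\bf\em trace} of a frame is its intersection with $Z(S)$. The table prescribes some pairs for each frame. It also lists the traces that are possible when $Z(S)$ contains exactly one edge of each of these pairs. A word such as $dabc$ denotes a path.

\begin{table}[h]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|c|l|l}
Type & Common & Red & Blue & Pairs & Traces\\ \hline
1 & $ab$ & $bc,da$ & $cd$ & at $c,d$ & $\{ab,cd\}$, $dabc$\\
2 & -- & $ab,cd$ & $bc,da$ & at $a,b,c,d$ & $\{ab,cd\}$, $\{bc,da\}$\\
3 & -- & $ab,bc$ & $cd,da$ & at $a,c$ & $\{ab,cd\}$, $\{bc,da\}$, $abc$, $adc$\\
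4 & -- & $ab,bc,cd$ & $ac,da$ & see caption & $\{ab,cd\}$, $cad$, $abcd$, $bcad$\\
5 & $ab$ & $bc,cd$ & $da$ & at $d$ & $\{ab,cd\}$, $dab$, $abcd$, $dabc$\\
6 & $ab$ & $bc$ & $ca$ & at $c$ & $abc$, $cab$\\
7 & $ab,bc$ & $cd$ & $da$ & at $d$ & $abcd$, $dabc$
\end{tabular}
\caption{Frames. ``At $v$'' means that the two frame edges at $v$ are paired. In type~4 the pairs are $\{ab,ac\}$ at $a$, $\{ac,cd\}$ at $c$, and $\{cd,da\}$ at $d$.}
\label{tab:frames}
\end{table}

Initially every edge of $H_0$ is {\bf\em free}. As long as some frame consists of free edges, we build a {\bf\em gadget} as follows.
\begin{enumerate}
\item Choose such a frame, of type~1 if possible. Prescribe its pairs and {\bf\em reserve} its edges, so that they are no longer free.
\item If the type is 3, let $(s,t)=(a,c)$. If it is 4, let $(s,t)=(c,d)$. In these two cases, consider every vertex $z$ outside the frame such that $sz$ and $zt$ are free, one red and one blue. Pair these two edges at $z$ and reserve them. We call them {\bf\em extra} edges of the gadget.
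\end{enumerate}
A gadget prescribes at most one pair at any vertex, and different gadgets reserve disjoint sets of edges. Hence the pairs prescribed at a vertex are disjoint.

\begin{claim}\label{cl:gadget}
Consider any pairing containing the prescribed pairs. Let $R$ be an undamaged forbidden cycle of $Z(S)$ that has a reserved edge, and consider the first gadget that reserved an edge of $R$. Then the trace of its frame consists of two opposite edges of the square $abcd$, and exactly one of them lies on $R$.
\end{claim}
\begin{proof}
The cycle $R$ lies in $H_0$, and all its edges were free just before this gadget was built. By symmetry, assume that the colors are as in the table.

We first show that $R$ contains a frame edge. Otherwise it contains an extra edge, and passes through $s$ or $t$ along two non-frame edges. In type~4 the vertex $c$ has only one non-frame edge. At $d$ in type~4, and at $a$ and $c$ in type~3, the two frame edges are paired. The other two edges there are then paired too, and cannot both lie in $Z(S)$. This is a contradiction.

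Consequently every vertex of the frame is within distance one of $R$, and the trace is one of those in the table. If the trace is a path, then $R$ contains all of it. It therefore suffices to show that $R$ cannot contain the whole trace.

\begin{enumerate}
\item \emph{The trace is a path with three edges.} Then $R$ also contains the edge joining its ends. That is a frame edge outside the trace, except for the path $bcad$ in type~4. In that case $bd$ is blue, because $b$ has two red edges. This contradicts Claim~\ref{cl:k4}.

\item \emph{The trace is a path with two edges and $R$ is a triangle.} In types~4 and~6, the third edge of $R$ is a frame edge outside the trace. In type~5, the third edge $bd$ must be blue, as the other edges at $b$ are common and red. Then $R\subseteq Y$. In type~3, the third edge $ac$ completes the triangle $abc$ in $X$ or the triangle $adc$ in $Y$. Since $R$ is forbidden, all triangles are forbidden, so neither is possible.

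\item \emph{The trace is a path with two edges and $R$ is a square.} The fourth vertex $z$ of $R$ lies outside the frame, since otherwise $R$ would use a frame edge outside the trace.

In type~3, the square $abcz$ is not in $X$ and the square $adcz$ is not in $Y$. So one of $az,zc$ is red and the other is blue. In type~4, the edge $cz$ is the fourth edge at $c$ and hence blue, and $zd$ is red because $R\not\subseteq Y$. In both types the gadget paired the two edges of $R$ at $z$, a contradiction.

In type~5, the edge $bz$ is blue, and $zd$ is red because $R\not\subseteq Y$. In type~6 we may assume by symmetry that the trace is $abc$. Then $az$ is red, and $zc$ is blue because $R\not\subseteq X$. In both types $R$ is a frame of type~1 whose edges were free. This contradicts the choice of the frame.

\item \emph{The trace consists of two opposite edges.} Then $R$ consists of these edges and both diagonals $ac,bd$. In type~1 both diagonals are blue, so $R\subseteq Y$. In type~2 the diagonals are not both in $X$ and not both in $Y$, since they would complete a square there. So one is red and the other blue, contradicting Claim~\ref{cl:k4}. In type~3 the edge $bd$ is not in $H$, since $b$ has two red edges and $d$ has two blue edges. In type~4 the edge $ac$ is a frame edge outside the trace. In type~5 the remaining edge at $a$ is red, and it cannot be $ac$ because $c$ already has two red edges. \qedhere
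\end{enumerate}
\end{proof}

\section{Short cycles outside the gadgets}\label{sec:lopsided}

Let $H_1$ consist of the edges that remain free. It contains no frame and no core. A triangle or square is {\bf\em lopsided} if one of its edges, the {\bf\em base}, has one color and all its other edges have the other color. The path formed by these other edges is its {\bf\em arc}.

\begin{claim}\label{cl:sparse}
The graph $H_1$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every forbidden cycle, and in particular every square, is lopsided.
\item No two triangles share an edge.
\item Two neighbors of a vertex $u$ cannot be joined by both a red and a blue path that avoid $u$ and have at most two edges each.
\end{enumerate}
\end{claim}
\begin{proof}
(a) A forbidden cycle has both colors. A square with two common edges is thus a core or of type~7. A square with one common edge is of type~1 or~5. A square with none is lopsided or of type~2 or~3. A forbidden triangle is lopsided or of type~6.

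(b) Two such triangles form a square with a diagonal. By (a) and symmetry, $ab,bc,cd$ are red, $da$ is blue and the diagonal is $ac$. As $c$ has two red edges, $ac$ is blue. This is a frame of type~4.

(c) If both paths have two edges, they form a square that violates (a). Otherwise one is a single edge and the other has two edges. Together with $u$ they give two triangles that violate (b).
\end{proof}

A lopsided cycle has two {\bf\em corners}, one at each end of its base. A corner consists of the base and the edge of the arc at that end. Two corners at the same vertex {\bf\em clash along $e$} if $e$ is the only edge they share. We can always change a pairing at one vertex so that a given corner there becomes a pair. Any corner that ceases to be a pair in this change clashes with the given one.

Let $\mathcal F$ be a set of forbidden cycles of $H_1$. A pairing {\bf\em blocks} $\mathcal F$ if each $R\in\mathcal F$ satisfies one of the following conditions:
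\begin{enumerate}[label=(\roman*)]
\item a corner of $R$ is a pair;
\item some triangle in $\mathcal F$ has exactly two vertices on $R$, and has a corner at its third vertex that is a pair.
\end{enumerate}
In either case $R$ is not an undamaged cycle of any $Z(S)$. In case (i), $Z(S)$ misses an edge of $R$. In case (ii), $Z(S)$ would contain an edge joining the third vertex to $R$.

\begin{theorem}\label{thm:block}
Some pairing blocks the set of all forbidden cycles of $H_1$.
\end{theorem}
\begin{proof}
Suppose not, and let $\mathcal F$ be a minimal set of forbidden cycles of $H_1$ that no pairing blocks. The cycles denoted by capital letters below, and all corners, belong to $\mathcal F$.

\medskip\noindent\emph{(1) Every corner clashes with another corner.}
If a corner of $R$ does not, block $\mathcal F\setminus\{R\}$ and then make this corner a pair. The result blocks $\mathcal F$.

\medskip\noindent\emph{(2) Every triangle $T$ has a corner that clashes along the base of $T$.}
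Suppose not. A cycle $R$ that clashes with $T$ contains an edge of the arc of $T$. It misses the remaining vertex of $T$, since a square of $H_1$ has no diagonal in $H_1$ by Claim~\ref{cl:sparse}(b). That vertex is an end of the base. Remove $T$ and all these cycles from $\mathcal F$, block the rest, and then make both corners of $T$ pairs. The rest stays blocked, $T$ satisfies (i), and the other removed cycles satisfy (ii). This is a contradiction.

\medskip
We next classify the clashes. An arc is determined by its starting vertex, first edge and length, because each color has degree at most two. Suppose that two corners at $u$ clash along an edge of both arcs. Their bases differ, so the arcs are $upp'$ and $upp'v$. Then the triangles $upp'$ and $up'v$ share an edge, which is impossible. Two kinds of clash remain.
\begin{itemize}
\item The two cycles have the same base. We call them {\bf\em twins}. Any two cycles with the same base clash at both its ends, and a cycle has at most one twin.
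\item The shared edge is the base of $Q$ and lies on the arc of $R$. We say that $R$ {\bf\em leans on} $Q$ at that vertex.
\end{itemize}

\noindent\emph{(3) Suppose that $R$ has base $uq$, that $R$ leans on $Q$ at $u$, and that $T$ leans on $R$ at $q$. Then $R$ is a square and $T$ is a triangle without a twin.}
Say that $Q$ has the blue base $uv$ and that its red arc starts with $up$. Then $uq$ is the other red edge at $u$, and the arc of $R$ starts with $uv$. The arc of $T$ starts with $qup$. Let $qt$ be the blue base of $T$. Then $t$ is $p$ or the vertex after $p$ on the arc of $Q$.

If $t=v$, then $Q$ is a triangle and shares an edge with the triangle $uqv$. If $t$ immediately precedes $v$ on the arc of $Q$, then the colors alternate on the square $uvtq$. Both cases contradict Claim~\ref{cl:sparse}. Hence $Q$ is a square $upp'v$, we have $t=p$, and $T$ is the triangle $qup$. Now $qv\notin H_1$, since otherwise the triangle $quv$ would share an edge with $T$. So $R$ is not a triangle. A twin of $T$ would have the arc $pp'vq$, so there is none.

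\medskip\noindent\emph{(4) No cycle leans at one end of its base and is leaned on at the other.}
Otherwise (3) gives a triangle $T$ without a twin that has base $qp$ and leans at $q$. Apply (3) with $T$ in the role of $R$. Since $T$ is not a square, nothing leans on $T$ at $p$. By (1), $T$ therefore leans at $p$. By (3) again, nothing leans on $T$ at $q$. Thus $T$ has no clash along its base, contradicting (2).

\medskip\noindent\emph{(5) Nothing leans on a cycle that has a twin.}
Let $R$ lean on $Q$ at $u$, and let $uq$ and $uv$ be their respective bases. The arc of $R$ starts with $uv$ and ends at $q$. The arc of a twin of $Q$ starts with $uq$ and ends at $v$. Deleting $u$ from these two arcs gives paths that contradict Claim~\ref{cl:sparse}(c).

\medskip\noindent\emph{(6) At most three cycles have a corner at a given vertex $u$. If there are three, two of them are twins.}
First, different cycles have different corners at $u$. Indeed, suppose that two cycles have the corner $\{uv,uq\}$. If they have the same base, they coincide. Otherwise, deleting $u$ from their arcs again contradicts Claim~\ref{cl:sparse}(c).

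There are at most four possible corners at $u$. Among any three of them, one clashes with the other two, along its two different edges. Let it belong to $R$. Then $R$ leans at $u$, and the clash along its base is either with a twin or with a cycle leaning on $R$. In the latter case, $R$ has no twin by (5). By (1), it then leans or is leaned on at the other end of its base, and each of these contradicts (4). So the clash is with a twin. If four corners were present, this argument would apply to each of them. Each of the four cycles would have a twin and would lean on another of them, contradicting (5).

\medskip
By (6), the bases form a graph of maximum degree at most two, and no two adjacent bases both belong to twins. We treat its components separately.

For a path $v_0v_1\dots v_\ell$, choose the pairs at $v_0$ arbitrarily and process $v_1,\dots,v_\ell$ in order. If $v_{i-1}v_i$ is the base of one cycle, make the corner of that cycle at $v_i$ a pair. If it is the base of twins, exactly one of their corners at $v_{i-1}$ is a pair. Make the corner of the other twin at $v_i$ a pair.

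For a cycle $v_0v_1\dots v_\ell$, choose the numbering so that $v_\ell v_0$ is the base of only one member of $\mathcal F$. Make its corner at $v_0$ a pair and continue as for a path.

Every member of $\mathcal F$ now satisfies (i), a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
From the pairing of Theorem~\ref{thm:block}, keep the pairs consisting of two edges of $H_1$. Add the pairs prescribed by the gadgets and by the shrunk cores. At every site these pairs are disjoint, so they extend to a pairing. This pairing still blocks the forbidden cycles of $H_1$. Hence every undamaged forbidden cycle of $Z(S)$ has a reserved edge, and Claim~\ref{cl:gadget} assigns a frame to it.

While such a cycle $R$ remains, flip on the square of its frame. We check that this is possible. No flip has yet been made in this frame, because that flip would have merged $R$ into a larger component, and components never split. Flips in other frames have not changed its trace, because the frames are edge-disjoint. So the trace still consists of an edge of $R$ and the opposite edge, which lies in another component. Each flip destroys $R$ and creates no forbidden cycle. The process thus ends with only damaged forbidden cycles of $Z(S)$ left.
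\end{proof}

\section{Local moves and $M$-concavity}\label{sec:moves}

\begin{proof}[Proof of Theorem~\ref{thm:moves}]
Let $Y$ be a maximum weight restricted $2$-matching, chosen as in Section~\ref{sec:pairings}, and take the pairing of Theorem~\ref{thm:switch}. Number the blue edges consecutively along each trail. Choose a uniformly random residue modulo $k$, and {\bf\em cut} the trails at the blue edges whose numbers have this residue. Each blue edge is cut with probability at most $1/k$.

The pairs split into at most $2n$ {\bf\em segments}. A segment involves at most $2k-2$ uncut blue edges, even if it passes the start of the numbering of a cyclic trail. It therefore has at most $4k$ pairs.

For a segment $S$, apply the flips of Theorem~\ref{thm:switch} to $Z(S)$. Then delete one blue edge from each remaining forbidden cycle, and delete the dummy edges. The result is a restricted $2$-matching $X_S$ of $G$.

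Let $U_S$ consist of the vertices of $V$ within distance two of a site of a pair in $S$. This set induces a connected subgraph of $G$. A site has at most four vertices, and a ball of radius two in $H$ has at most $17$. So $|U_S|\leq272k$. A site has at most two pairs, so each vertex lies in at most $34$ of the sets $U_S$.

Every edge on which $Z(S)$ and $X$ differ has an end in a site of $S$. Every forbidden cycle of $Z(S)$ has a blue edge, and both ends of that edge are sites of $S$. The cycle lies within distance one of these ends, and a square sharing an edge with it lies within distance two. Hence $(U_S,X_S)$ is a local move.

It remains to sum the gains. Only cut edges can be broken, and each is broken for at most two segments. By \eqref{eq:weight},
\[
\mathbb E\Big[\sum_S\big(w(Z(S))-w(X)\big)\Big]\ \geq\ w(Y)-w(X)-\frac{w(Y)}k .
\]
Now let $e$ be a blue edge that is deleted from a damaged cycle of $Z(S)$. Both pairs containing $e$ belong to $S$, so this happens for at most one segment. Moreover, some cut edge has an end within distance two of an end of $e$. There are at most $2(1+3+9)=26$ vertices at such a distance, and at most $52$ blue edges incident to them. So $e$ is deleted with probability at most $52/k$.

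Flips preserve the weight. The expected sum of the gains is therefore at least $(1-53/k)w(Y)-w(X)$, and some residue attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Let $f(x)$ be the maximum weight of a restricted $2$-matching with degree sequence $x$, defined whenever one exists. Let $X$ and $Y$ attain $f(x)$ and $f(y)$, with $Y$ chosen as in Section~\ref{sec:pairings}. Take the pairing of Theorem~\ref{thm:switch}, whose proof does not use the signs of the weights.

At every vertex, match as many red dummy edges with blue dummy edges as possible, and join trails along the matched dummy edges. At $v$ there remain $|x(v)-y(v)|$ unmatched dummy edges. They are red if $x(v)<y(v)$ and blue if $x(v)>y(v)$.

Let $s$ be a step from $x$ towards $y$, in the coordinate $u$. Start at an unmatched dummy edge at $u$ and follow the joined trails until another unmatched dummy edge is reached, say at $v$. Let $S$ be the set of pairs visited and $\bar S$ its complement. Since the two dummy edges are distinct, there is a step $t$ from $x+s$ towards $y$ in the coordinate $v$, even if $v=u$.

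Both $S$ and $\bar S$ are unions of trails, so neither breaks an edge. Every vertex of $V$ thus has degree two in $Z(S)$ and in $Z(\bar S)$. Without their dummy edges, these sets have degree sequences $x+s+t$ and $y-s-t$. By \eqref{eq:weight}, their weights sum to $w(X)+w(Y)$. No cycle is damaged, so by Theorem~\ref{thm:switch} flips make both sets restricted without changing weights or degrees. Hence $f(x+s+t)+f(y-s-t)\geq f(x)+f(y)$.
\end{proof}

\end{document}
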